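# The Price of Kernel Selection in Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test based on the Maximum Mean Discrepancy (MMD) needs few samples when its kernel suits the two distributions. We determine how many more are needed when that kernel is unknown. Consider all kernels that are nonincreasing functions of a given distance. This infinite-dimensional class contains the Gaussian, Laplace, Matérn, inverse multiquadric and energy kernels at every bandwidth, and all their mixtures. We construct one test, with non-asymptotic level and near-quadratic running time, that competes with the whole class. If some kernel in it has a squared MMD at least $1/n$ times its standard deviation, our test detects the difference from $O(n\ln^{1/4}n)$ samples. This holds for any two distributions on any space, with a constant depending only on the two error probabilities. We prove that no test improves on the factor $\ln^{1/4}n$, even on the real line. In contrast, a fixed kernel shape with an oracle bandwidth can lose a factor $\ln^{1/2}n$. Finally, choosing one bandwidth per coordinate in dimension $d\ge2$ costs a factor of exact order $d\ln n$. Tuning two bandwidths is therefore more expensive than tuning the entire shape of an isotropic kernel.

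## 1. Introduction

In nonparametric two-sample testing, we observe independent samples from two distributions and ask whether the distributions are equal. A widely used statistic for this task estimates the Maximum Mean Discrepancy (Gretton et al., 2012a). Its power depends heavily on a kernel, and the best kernel depends on the unknown distributions.

Schrab et al. (2023) addressed this problem with MMDAgg, which aggregates the tests of a finite collection of kernels. They proved that it attains the minimax rate over Sobolev balls up to an iterated logarithm. Their experiments suggest something stronger. MMDAgg kept up with an oracle that selects the bandwidth on extra data, and it lost no visible power when the collection grew to 12000 kernels of twelve shapes.

A worst-case rate over a smoothness class does not explain these observations. It does not compare the test with the best kernel for the distributions at hand, and it gives all shapes the same rate. We therefore ask the following question. *Can one test be nearly as good as the best kernel for every pair of distributions, and what is the smallest possible loss?*

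**Our contributions.** We measure a kernel $k$ by its noise-to-signal ratio $n(k)$, which is a sufficient sample size for its MMD test up to a constant. The price of a class of kernels is the factor by which this sample size must grow when we know only that a good kernel lies in the class.

- We construct a test whose price is $O(\ln^{1/4}n)$ for the class of all kernels that are nonincreasing functions of a distance (Theorem 3). There is no assumption on densities, smoothness, tails or dimension.
- We prove a matching lower bound for all tests, using only mixtures of Gaussian kernels on $\mathbb R$ (Theorem 4).
- We show that the shape matters. On some pairs of distributions, every bandwidth of a fixed shape is worse than the best kernel by a factor $\ln^{1/2}n$, which exceeds the price of our test (Proposition 5).
- We show that the price of selecting $d\ge2$ coordinatewise bandwidths, with or without the shape, is of order $d\ln n$ (Theorem 6).

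Aggregating over all isotropic shapes is thus not free, but its price grows very slowly: $\ln^{1/4}n<2$ for all $n$ up to eight million.

**Related works.** Existing guarantees for kernel selection mostly concern finite collections, parametric families, or a prior over kernels. The exponent $1/4$ has a known analogue for monotone means in Gaussian noise (Wei et al., 2019). Section 4 discusses these connections.

**Outline.** Section 2 defines the price of a class of kernels. Section 3 constructs the test and states the bounds. Section 4 compares them with earlier work, and Section 5 lists open questions. The proofs are in Appendix A.

## 2. Background

**Two-sample problem.** We observe independent pairs $W_i=(X_i,Y_i)\sim P\otimes Q$, $i=1,\dots,N$, where $P$ and $Q$ are distributions on a measurable space $\mathcal X$. We test $P=Q$ against $P\ne Q$, and write $R=(P+Q)/2$.

### 2.1 Hypothesis testing

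Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$. It has *power* $1-\beta$ against $(P,Q)$ if it rejects with probability at least $1-\beta$ there.

The *wild bootstrap* draws independent uniform signs $\epsilon_i$ and swaps $X_i$ with $Y_i$ when $\epsilon_i=-1$. Under the null, this leaves the law of the data unchanged.

### 2.2 Maximum Mean Discrepancy

By a *kernel* we mean a symmetric measurable function $k:\mathcal X^2\to\mathbb R$ such that $\sum_{i,j}c_ic_jk(x_i,x_j)\ge0$ whenever $\sum_ic_i=0$. This covers positive definite kernels and energy distances (Sejdinovic et al., 2013). For $w=(x,y)$ and $w'=(x',y')$, let
$$h_k(w,w')=k(x,x')+k(y,y')-k(x,y')-k(y,x').$$
The squared MMD is $\gamma(k)=\mathbb E\,h_k(W_1,W_2)$. Let $\mu(k)$ and $\sigma(k)$ be the mean and standard deviation of $k$ under $R\otimes R$, and set
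$$n(k)=\frac{\sigma(k)}{\gamma(k)},$$
with $n(k)=\infty$ if $\sigma(k)=\infty$ or $\gamma(k)=0$.

The laws of the four arguments of $k$ in $h_k$ add up to $4R\otimes R$. Hence $\mathbb Eh_k^2\le16\sigma(k)^2$, and so $n(k)\ge1/4$. The following standard fact explains the role of $n(k)$.

**Proposition 1 (proof in Appendix A.1).** *The wild bootstrap test based on $\sum_{i<j}h_k(W_i,W_j)$ has power $1-\beta$ when $N\ge C_1(\alpha,\beta)\,n(k)$.*

For a class $\mathcal K$ of kernels, let $N^*(\mathcal K,n)$ be the smallest $N$ for which one test of level $\alpha$ has power $1-\beta$ against every pair in
$$\{(P,Q):\ n(k)\le n\text{ for some }k\in\mathcal K\}.$$
We call $N^*(\mathcal K,n)/n$ the *price* of $\mathcal K$.

## 3. Construction of tests and bounds

Section 3.1 introduces the class of kernels. Section 3.2 defines the test, and Section 3.3 controls its power. Section 3.4 shows that the resulting price is optimal, and Section 3.5 treats coordinatewise bandwidths.

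### 3.1 Assumptions and notation

Let $D:\mathcal X^2\to[0,\infty]$ be any symmetric measurable function. It need not be a metric. We write $\mathcal K(D)$ for the class of all kernels $\phi\circ D$ with $\phi$ nonincreasing. For the Euclidean distance, $\mathcal K(D)$ contains all scale mixtures of Gaussian kernels and the energy kernels $-D^a$, $0<a\le2$. We make no assumption on $P$ and $Q$.

**The noise level.** Schrab et al. (2023) bound the variance and the bootstrap quantile through the second moment of $k$, which is at least $\sigma(k)^2$. The exact null variance is governed by the norm of the doubly centred kernel $\bar k$ in $L^2(R\otimes R)$.

Write $k=\mu+a(x)+a(y)+\bar k$, so that $\sigma^2=2\|a\|^2+\|\bar k\|^2$. If $k$ is positive definite, then $\|a\|^2\le\mu\|\bar k\|$, and so
$$\|\bar k\|\le\sigma\le(1+2\mu/\sigma)\|\bar k\|.$$
The two noise levels thus agree up to constants unless $k$ is nearly constant.

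In our generality, $\sigma$ cannot be replaced by $\|\bar k\|$. On $\{1,\dots,M\}$, take $D(x,y)=2^x+2^y$. For every kernel $k'$, the kernel $-D+\varepsilon k'$ lies in $\mathcal K(D)$ for small $\varepsilon$, and its centred part is $\varepsilon\bar k'$. An oracle could then separate the uniform laws on any two complementary halves with $O(1)$ samples, whereas a single test needs order $\sqrt M$.

**Edges.** Given a block of pairs, an *edge* joins two observations from different pairs. Its *length* is their distance $D$.

We attach an independent uniform mark to each observation, and break ties in length by the sum of the two marks. Lengths are then almost surely distinct, and their law has no atoms, even when one endpoint is fixed. Only the order of lengths is used. An *orientation* $\preceq$ is this order or its reverse.

The *sign* $s_e$ of an edge is $+1$ if its endpoints come from the same sample and $-1$ otherwise. For a set $E$ of edges, let $T(E)=\sum_{e\in E}s_e$. The MMD statistic is a weighted edge count:
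$$\sum_{i<j}h_k(W_i,W_j)=\sum_es_e\,\big(k(e)-\mu(k)\big).\tag{1}$$

The wild bootstrap multiplies the sign of an edge between pairs $i$ and $j$ by $\epsilon_i\epsilon_j$. If $E$ is unaffected by swaps, then $T(E)$ becomes a Rademacher chaos of degree two with variance at most $4|E|$. Bonami's inequality $\|T\|_p\le(p-1)\|T\|_2$ (Bonami, 1970), with $p=\ln(1/\delta)$, gives
$$\mathbb P_\epsilon\Big(|T(E)|>6\sqrt{|E|}\,\ln(1/\delta)\Big)\le\delta\qquad\text{for }\delta\le1/8.\tag{2}$$

### 3.2 A non-asymptotic test aggregating all shapes

Split the data into three blocks of $m=\lfloor N/3\rfloor$ pairs, called the pilot, block 1 and block 2. If $m<3$, the test accepts. Otherwise set
$$L=\ln m,\qquad\Gamma=L^{12},\qquad\ell_*=\lceil3\log_2L\rceil.$$

**Step 1: bins.** For each orientation and each length $r$, let
$$u(r)=\Gamma^2+\#\{\text{pilot edges of length}\preceq r\}.$$
For $0\le\ell\le\ell_*$, the *bins of level $\ell$* are the nonempty sets
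$$G=\big\{r:\ 2^j(1+i2^{-\ell})\le u(r)<2^j(1+(i+1)2^{-\ell})\big\},$$
where $j\ge0$ and $0\le i<2^\ell$ are integers. We write $u_G=2^j$ and $\ell_G=\ell$. The levels form nested partitions of the lengths into intervals. Level $\ell$ has $O(L2^\ell)$ bins, so there are $O(L^4)$ bins in total.

**Step 2: hubs.** Call a pair $w$ a *hub* if, for some orientation and some $r$, more than $u(r)/\Gamma$ of the edges joining $w$ to the pilot have length $\preceq r$. Let $S$ be the set of hubs.

In each of blocks 1 and 2, the *hub list* consists of the edges between two hubs. The *main list* consists of the edges between two pairs that are not hubs. Sorting these in both orientations gives eight lists.

**Step 3: statistics.** We use three kinds of statistics.

- *Segments.* For each list and each $b$, take the set of its first $b$ edges. Take also the subset of those edges that lie in the same level-$\ell_*$ bin as the $b$-th. Give each of these two sets the weight $\omega=1/(128b^2)$.
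- *Stars.* For each pair in block 1 or 2 and each bin $G$, take the edges of the main list that touch this pair and have length in $G$. Give these sets equal weights $\omega$ summing to $1/4$.
- *Products.* Let $h_G(w,w')$ be the sum of the signs of the edges between $w$ and $w'$ with length in $G$. For each orientation, let $F$ be the vector with coordinates
$$F_G(w,w')=2^{\ell_G/8}\,u_G^{-1/2}\,h_G(w,w')\,\mathbb 1(w,w'\notin S).$$
With $F^1_{ij}$ and $F^2_{ij}$ its values on the two blocks, set
$$U=\Big\langle\sum_{i<j}F^1_{ij},\ \sum_{i<j}F^2_{ij}\Big\rangle,\qquad V=\sum_{i<j}\sum_{i'<j'}\langle F^1_{ij},F^2_{i'j'}\rangle^2.$$

**Step 4: decision.** The test $\Delta_\alpha$ rejects if some segment or star $E$ of weight $\omega$ satisfies
$$|T(E)|>6\sqrt{|E|}\,\ln\frac1{\alpha\omega},$$
or if $U^2>4V/\alpha$ for one of the two orientations.

Segments are computed from cumulative sums, and $V$ is the inner product of two matrices of order $O(L^4)$. The test therefore runs in time $N^2(\ln N)^{O(1)}$, with no resampling.

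**Proposition 2 (proof in Appendix A.2).** *The test $\Delta_\alpha$ has level $\alpha$ for every $N$.*

### 3.3 Controlling the power

**Theorem 3 (proof in Appendix A.5).** *There is a constant $C_2(\alpha,\beta)$ with the following property. For every $(\mathcal X,D)$ and every $(P,Q)$, the test $\Delta_\alpha$ has power $1-\beta$ as soon as*
$$N\ \ge\ C_2(\alpha,\beta)\;n(k)\,\ln^{1/4}\!\big(e+n(k)\big)\qquad\text{for some }k\in\mathcal K(D).$$

The kernel may depend on $P$ and $Q$ in any way. Consequently, every power guarantee obtained by bounding $n(k)$ for some radial kernel transfers to the single test $\Delta_\alpha$, at the cost of this factor.

The exponent arises as follows. The sorted edges form about $L$ dyadic scales. A kernel can combine weak signals from many scales, and its signal-to-noise ratio $\rho$ is at most the Euclidean norm of these signals, up to a constant. The statistic $U$ estimates the square of that norm with null fluctuations of order $\sqrt L$. It therefore detects $\rho\gtrsim L^{1/4}$.

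Most of the proof serves to make this valid for arbitrary distributions. A few observations may carry most edges at some scale, and the typical value of $U$ may be far from its mean. Hubs deal with the first difficulty, and stars with the second.

### 3.4 Lower bound and the role of the shape

Let $\mathcal G$ be the class of finite nonnegative combinations of the Gaussian kernels $\exp(-\|x-y\|^2/\lambda^2)$, $\lambda>0$.

**Theorem 4 (proof in Appendix A.6).** *On $\mathbb R$, for $n\ge n_0(\alpha,\beta)$,*
$$N^*(\mathcal G,n)\ge c(\alpha,\beta)\,n\ln^{1/4}n.$$
*This remains true if $P$ and $Q$ have densities bounded by one and $R$ is known.*

Embed the line in $\mathbb R^d$ and let $D$ be the Euclidean distance. Theorems 3 and 4 then give, for every class with $\mathcal G\subseteq\mathcal K\subseteq\mathcal K(D)$,
$$N^*(\mathcal K,n)\asymp n\ln^{1/4}n,$$
with constants that do not depend on $d$.

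Tuning only the bandwidth can lose more than this. For the next statement, let $\mathcal X$ be a disjoint union of intervals, with the usual distance inside each interval and $D=\infty$ between them.

**Proposition 5 (proof in Appendix A.6).** *For every large $n$ there is such a space and a pair $(P,Q)$ with two properties.*

1. *Some mixture $k$ of Gaussian kernels has $n(k)\le n$.*
2. *For every bounded nonincreasing $\phi\ge0$ with $0<\int_0^\infty\phi<\infty$,*
$$\inf_{\lambda>0}n\big(\phi(D/\lambda)\big)\ge c(\phi)\,n\ln^{1/2}n.$$

On these pairs, Theorem 3 gives a smaller sample size than Proposition 1 gives for the best bandwidth of any fixed finite set of such shapes.

### 3.5 One bandwidth per coordinate

The kernels of Schrab et al. (2023) have a bandwidth $\lambda\in(0,\infty)^d$. On $\mathbb R^d$, let $D_\lambda(x,y)=\sum_i(x_i-y_i)^2/\lambda_i^2$, and define
$$\mathcal G_d=\{e^{-D_\lambda}:\lambda\in(0,\infty)^d\},\qquad\mathcal K_d=\bigcup_\lambda\mathcal K(D_\lambda).$$

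**Theorem 6 (proof in Appendix A.7).** *For $d\ge2$ and $n\ge\max(d^2,n_0(\alpha,\beta))$,*
$$c(\alpha,\beta)\,dn\ln n\ \le\ N^*(\mathcal G_d,n)\ \le\ N^*(\mathcal K_d,n)\ \le\ C(\alpha,\beta)\,dn\ln n.$$

Once the bandwidths are tuned separately, tuning the shape as well costs only a constant factor.

## 4. Related work

**Aggregation.** Aggregated kernel tests were developed by Fromont et al. (2013), Albert et al. (2022) and Schrab et al. (2023), building on the adaptive tests of Spokoiny (1996). Hagrass et al. (2024) and Hagrass and Sriperumbudur (2026) aggregate regularised statistics over finite grids. These analyses use a union bound, which charges each kernel the logarithm of its inverse weight. MMD-FUSE (Biggs et al., 2023) charges a Kullback–Leibler divergence from a prior instead.

Selecting subsets of scales already produces polynomially many well separated kernels in $\mathcal G$. A charge of this kind is then of order $\ln n$, and even its square root exceeds our price. On Sobolev balls one bandwidth suffices, and the iterated logarithm of MMDAgg is smaller than our factor. Running both tests at level $\alpha/2$ retains both guarantees.

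**Learning and combining kernels.** Gretton et al. (2012b) and Liu et al. (2020) select a kernel on held-out data by maximising a signal-to-noise ratio. Kübler et al. (2020) and Chatterjee and Bhattacharya (2023) combine finitely many kernels and analyse the resulting tests asymptotically. We know of no earlier work that determines the price of all radial kernels.

**Ideas used in the proofs.** Tests over monotone cones go back to Bartholomew (1959). Wei et al. (2019) showed that the testing radius for the monotone cone in $\mathbb R^M$, under independent Gaussian noise, is of order $\ln^{1/4}M$. Their result explains our exponent. It does not apply to edge signs, which are dependent through an unknown and possibly very irregular graph.

Edge counts come from Friedman and Rafsky (1979). Products of statistics from two halves of the data appear in Shekhar et al. (2022). Our use of a pilot is in the spirit of Diakonikolas and Kane (2016). The lower bounds use the second moment method with sparse priors, as in Baraud (2002).

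## 5. Conclusion and future work

We have determined the price of kernel selection for two basic classes, with no assumption on the distributions. It is $\ln^{1/4}n$ for all nonincreasing kernels of one distance, and $d\ln n$ for $d\ge2$ coordinatewise bandwidths.

Two questions remain. First, our test was designed for the proof: it splits the data and its constants are large. We do not know whether MMDAgg, with its exact level correction applied to all of $\mathcal G$, attains the same price.

Second, $n(k)$ is a sufficient sample size, and it can be pessimistic for nearly constant kernels. Section 3.1 shows that the sharper benchmark $\|\bar k\|/\gamma(k)$ has no finite price uniformly over $D$. Its price for the smaller class $\mathcal G$ is open.

## Overview of Appendices

Appendices A.1 and A.2 treat a single kernel and the level. Appendices A.3 and A.4 prove two lemmas, which Appendix A.5 combines to prove Theorem 3. Appendices A.6 and A.7 prove the remaining results.

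## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that depend at most on $\alpha$ and $\beta$, and may change from line to line. We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. We write $\mathbb P(A)$ for the $P\otimes Q$-measure of a set $A$ of marked pairs.

### A.1 Proof of Proposition 1

Fix $k$ with $n(k)<\infty$, and abbreviate $h_k,\gamma(k),\sigma(k)$ to $h,\gamma,\sigma$. For a set $A$ of pairs, let $\gamma_A=\mathbb E[h(W,W')\mathbb 1(W,W'\in A)]$.

**Lemma 7.** *For every $A$, we have $\max(\gamma_A,\gamma_{A^c})\ge\gamma/4$. Suppose that $\gamma_A\ge\gamma/4$, $m\ge2$ and $\rho=m/n(k)\ge1$. Then, with probability at least $1-C/\rho$,*
$$\sum_{i<j\le m}h(W_i,W_j)\,\mathbb 1(W_i,W_j\in A)\ \ge\ \rho m\sigma/32.$$

*Proof.* The function $h$ is positive definite on pairs. Its integral operator $H$ on $L^2(P\otimes Q)$ is therefore positive semidefinite, with norm at most $4\sigma$. Since $\gamma_A=\langle\mathbb 1_A,H\mathbb 1_A\rangle$, we get
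$$\gamma\le2\gamma_A+2\gamma_{A^c}\qquad\text{and}\qquad\|H\mathbb 1_A\|^2\le4\sigma\gamma_A.$$
The sum has mean $\binom m2\gamma_A\ge\rho m\sigma/16$ and variance at most $8m^2\sigma^2+4m^3\sigma\gamma_A$. Chebyshev's inequality concludes. ∎

The bootstrap variance of the full statistic has expectation at most $8N^2\sigma^2$. By the inequalities of Markov and Chebyshev, its bootstrap quantile is at most $CN\sigma$ with probability at least $1-\beta/2$. Lemma 7, with $A$ the whole space, proves the proposition. ∎

### A.2 Proof of Proposition 2

Condition on the pilot. The set $S$ is invariant under swapping the two members of a pair. Hence all lists, segments and stars are unaffected by swaps, and so is $V$.

The weights of the segments sum to at most $16\sum_b1/(128b^2)<1/4$. By (2), segments and stars together reject with bootstrap probability at most $\alpha/2$.

Moreover $\mathbb E_\epsilon U^2=V$, so each product rejects with bootstrap probability at most $\alpha/4$. Under the null, the bootstrap preserves the law of the data, and the level follows. ∎

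### A.3 The pilot block

For an interval $I$ of lengths, let $e_I(w,w')\in\{0,\dots,4\}$ count the edges between $w$ and $w'$ with length in $I$. Define the expected degree $d_I(w)=m\,\mathbb Ee_I(w,W)$.

**Lemma 8.** *For $m\ge m_0(\beta)$, the following hold with probability at least $1-\beta/2$ over the pilot.*

- *(a) $\mathbb P(S)\le C\Gamma L/m$.*
- *(b) There is a set $S_1$ with $\mathbb P(S_1)\le m^{-2}$ such that $d_G(w)\le Cu_G/\Gamma$ for all bins $G$ and all $w\in A:=(S\cup S_1)^c$.*
- *(c) $m^2\,\mathbb E[e_G(W,W')\mathbb 1(W,W'\in A)]\le C2^{-\ell_G}u_G$ for all bins $G$.*
- *(d) The sum of $(k(e)-\mu(k))^2$ over the pilot edges is at most $Cm^2\sigma^2$.*

*Proof.* Part (d) is Markov's inequality.

*(a)* Add a fresh pair to the pilot. We count the pairs that are hubs relative to the other $m$ pairs.

Suppose that pair $i$ is such a hub, with witness $r$. Let $t$ be the number of edges of length $\preceq r$ among all $m+1$ pairs, and let $t_i$ be the number of those that touch pair $i$. Then $t_i>(t-t_i)/\Gamma$, so $t_i>t/(2\Gamma)$.

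If $2^{j-1}<t\le2^j$, then pair $i$ touches more than $2^j/(4\Gamma)$ of the first $2^j$ edges. For each $j$ and each orientation, at most $8\Gamma$ pairs can do so. There are thus at most $C\Gamma L$ hubs. By exchangeability, $\mathbb E\,\mathbb P(S)\le C\Gamma L/m$, and Markov's inequality applies.

*(b)* Fix $w$ and an orientation. For each $y\in\{\Gamma,2\Gamma,4\Gamma,\dots\}$ with $y\le4m$, choose an initial interval $I_y$ with $d_{I_y}(w)=y$. Let $\hat d_I(w)$ count the edges from $w$ to the pilot with length in $I$. By Chernoff's bound, $\hat d_{I_y}(w)\ge y/2$ except with probability $e^{-y/32}$.

Let $S_1$ be the set of $w$ for which one of these inequalities fails. Then $\mathbb E\,\mathbb P(S_1)\le CLe^{-\Gamma/32}$, which is far below $m^{-2}$.

For $w\notin S_1$, every initial interval $I$ satisfies $d_I(w)\le2\Gamma+4\hat d_I(w)$. Take the smallest initial interval containing $G$. If also $w\notin S$, then $\hat d_I(w)\le2u_G/\Gamma$. Since $u_G\ge\Gamma^2/2$, part (b) follows.

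*(c)* Cut the lengths into $m^2$ consecutive intervals of equal mass under $R\otimes R$. Call a union of consecutive ones *regular*. For a regular interval $I$ and a power of two $y\in[1,8m]$, set
$$f(w,w')=e_I(w,w')\,\mathbb 1\big(d_I(w)\le y,\ d_I(w')\le y\big).$$
Let $\hat t(I)$ count the pilot edges with length in $I$. We claim that, with probability $1-o(1)$, all such $I$ and $y$ satisfy
$$m^2\,\mathbb Ef\le C\big(\hat t(I)+L^2y\big).\tag{3}$$

Let $K=\lceil40L\rceil$. Take $2K$ disjoint groups of $M=\lfloor m/(2K)\rfloor$ pilot pairs. The sum of $f$ between two groups has mean $M^2\mathbb Ef$, and its variance is at most
$$M^2\,\mathbb Ef\,(4+2My/m)\le6yM^2\,\mathbb Ef.$$
If $M^2\mathbb Ef<96y$, then (3) is immediate. Otherwise this sum exceeds half its mean with probability at least $3/4$.

Consider the $K^2$ couples formed by one of the first $K$ groups and one of the last $K$. Arrange them into $K$ perfect matchings. The sums within a matching are independent. By Hoeffding's inequality, at least half of them exceed half their mean, except with probability $e^{-K/8}\le m^{-5}$.

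If this holds for every matching, then $\hat t(I)\ge K^2M^2\mathbb Ef/4\ge m^2\mathbb Ef/64$. A union bound over the $O(m^4L^2)$ choices of interval, $y$ and matching proves (3).

Now let $I$ be the largest regular interval contained in a bin $G$, or the empty set if there is none. Then $m^2\mathbb Ee_{G\setminus I}\le8$. By (b), we may choose $y\le Cu_G/\Gamma$ such that $d_I\le y$ on $A$. By construction, $\hat t(G)\le2^{-\ell_G}u_G+1$. Hence the left side of (c) is at most
$$C\big(2^{-\ell_G}u_G+1+L^2u_G/\Gamma\big).$$
The first term dominates, because $2^{\ell_G}\le2L^3$ and $u_G\ge\Gamma^2/2$. ∎

### A.4 Anti-concentration of the product statistic

**Lemma 9.** *Let $F$ be a bounded symmetric function of two pairs, with values in $\mathbb R^q$. Let $Z=\sum_{i<j\le m}F(W_i,W_j)$, and let $Z'$ be an independent copy. Set*
$$\Sigma=\tbinom m2\mathbb E[FF^\top],\qquad v(w)=(m-1)\,\mathbb EF(w,W),\qquad\Lambda=\|\mathbb E[ZZ^\top]\|_{\mathrm F}.$$
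*If $\Lambda>0$ and $\kappa\ge\|\Sigma\|_{\mathrm F}+4\sqrt q\,\sup_w|v(w)|^2$, then*
$$\mathbb P\big(|\langle Z,Z'\rangle|\le\sqrt{\kappa\Lambda}\big)\le C(\kappa/\Lambda)^{1/8}.$$

*Proof.* Let $B=\Sigma+4\sup|v|^2\,I$ and $\Omega=\mathbb E[ZZ^\top]$, so that $\|B\|_{\mathrm F}\le\kappa$. For $a\in\mathbb R^q$, set $b(a)^2=a^\top Ba$ and $s(a)^2=a^\top\Omega a$. We first prove that
$$\mathbb P\big(|\langle a,Z\rangle|\le x\big)\le C\sqrt{x/s(a)}\qquad\text{for }x\ge b(a).\tag{4}$$

Write $b=b(a)$ and $s=s(a)$. We may assume that $x/s$ is small. The Hoeffding decomposition reads $\langle a,Z\rangle=\nu+\xi+\zeta$, with orthogonal terms. Here $\nu$ is constant, $\xi$ is a sum of independent centred variables bounded by $b$, and $\mathbb E\zeta^2\le b^2$.

Let $\varsigma^2=\mathbb E\xi^2$ and $y=x^{3/4}s^{1/4}$. The Berry–Esseen theorem gives $\mathbb P(|\nu+\xi|\le2y)\le Cy/\varsigma$. If $\varsigma<s/2$, then $|\nu|\ge s/2\ge4y$, and Chebyshev's inequality also bounds this probability by $16\varsigma^2/s^2$. In all cases it is at most $C(y/s)^{2/3}=C\sqrt{x/s}$. Finally, $\mathbb P(|\zeta|>y)\le x^2/y^2=\sqrt{x/s}$. This proves (4).

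Let $\varepsilon=\kappa/\Lambda$, which we may assume is at most $1/2$, and let $\eta=\varepsilon^{1/4}$. Let $(\lambda_i,a_i)$ be the orthonormal eigenpairs of $\Omega$. Call $i$ *good* if $b(a_i)\le\eta\sqrt{\lambda_i}$. The other indices satisfy
$$\sum\lambda_i^2\le\eta^{-4}\sum b(a_i)^4\le\eta^{-4}\kappa^2\le\Lambda^2/2.$$

For a good $i$, (4) shows that $\langle a_i,Z'\rangle^2>\eta^2\lambda_i$ except with probability $C\sqrt\eta$. By Markov's inequality, with probability at least $1-C\sqrt\eta$, the good indices for which this fails have $\sum\lambda_i^2\le\Lambda^2/4$. On that event,
$$s(Z')^2=\sum_i\lambda_i\langle a_i,Z'\rangle^2\ge\eta^2\Lambda^2/4.$$

Also $\mathbb E\,b(Z')^2=\langle B,\Omega\rangle\le\kappa\Lambda$. Apply (4) conditionally on $Z'$, with $a=Z'$ and $x=\sqrt{\kappa\Lambda}+b(Z')$. By Jensen's inequality, the probability in the lemma is at most
$$C\sqrt\eta+C\big(\sqrt\varepsilon/\eta\big)^{1/2}\le C\varepsilon^{1/8}.\qquad∎$$

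### A.5 Proof of Theorem 3

Let $\rho=m/n(k)$. Since $n(k)\ge1/4$, we can make both $m$ and $\rho/L^{1/4}$ as large as we wish by increasing $C_2$. The constants below do not depend on $C_2$, and the terms $o(1)$ tend to zero uniformly as $C_2$ grows.

Fix a pilot that satisfies Lemma 8. All probabilities are now conditional on it. We suppose that the test accepts with probability greater than $\beta/2$, and derive a contradiction.

Write $k-\mu(k)=f_+-f_-$, using positive and negative parts. Each part is nonincreasing for one of the two orientations.

**Step 1: short lists.** When the test accepts, every segment $E$ ending at rank $b$ satisfies
$$|T(E)|\le C\sqrt{|E|}\,\ln(2b).\tag{5}$$
Let $f_1\ge\dots\ge f_M\ge0$ be weights on the first $M$ edges of a list. Summation by parts and the Cauchy–Schwarz inequality then give
$$\Big|\sum_{b\le M}s_bf_b\Big|\le C\ln(2M)\sum_{b\le M}\frac{f_b}{\sqrt b}\le C\ln^{3/2}(2M)\,\|f\|_2.\tag{6}$$

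**Step 2: the signal lies outside the hubs.** Suppose that $\gamma_S\ge\gamma/4$. By Lemma 8(a), the hub list of block 1 has expected length at most $C\Gamma^2L^2$. By Markov's inequality, with probability at least $1-\beta/8$, its length is at most $C\Gamma^2L^2$ and $\|f_\pm\|_2\le Cm\sigma$ on block 1.

Combine Lemma 7 with (1) and (6). On an event of positive probability,
$$\rho m\sigma/32\le C(\ln L)^{3/2}m\sigma.$$
This is impossible when $\rho/L^{1/4}$ is large. Therefore $\gamma_{S^c}\ge\gamma/4$, by Lemma 7.

**Step 3: no single pair is influential.** Let $A$ and $S_1$ be as in Lemma 8. Blocks 1 and 2 contain a pair from $S_1$ with probability $o(1)$. For $w\in A$, let
$$v_G(w)=(m-1)\,\mathbb E[F_G(w,W)\mathbb 1(W\in A)],$$
and define
$$S_2=\{w\in A:\ |v_G(w)|>L^{-3}\text{ for some bin }G\}.$$

Suppose that a given pair in a block equals $w\in S_2$, with witness $G$. Let $E$ be its star for $G$, restricted to neighbours in $A$. Since $2^{\ell_G/8}\le L$, Lemma 8(b) gives
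$$|\mathbb ET(E)|\ge L^{-4}\sqrt{u_G},\qquad\operatorname{var}T(E)\le Cu_G/\Gamma,\qquad\mathbb E|E|\le Cu_G/\Gamma.$$
With probability $1-o(1)$, we thus have $|T(E)|\ge L^{-4}\sqrt{u_G}/2$ and $|E|\le Lu_G/\Gamma$. Then $|T(E)|\ge L^{3/2}\sqrt{|E|}/2$. The threshold for a star is at most $CL\sqrt{|E|}$, so the test rejects, provided that no pair from $S_1$ is present.

Let $K_0=\ln(8/\beta)$. Take any $S_2'\subseteq S_2$ with $\mathbb P(S_2')\le K_0/m$. A union bound over the $2m$ positions shows that
$$\mathbb P(\text{the test accepts and some pair lies in }S_2')=o(1).$$
If $\mathbb P(S_2)>K_0/m$, choose $S_2'$ of measure exactly $K_0/m$, which the marks allow. The test then accepts with probability at most $e^{-K_0}+o(1)<\beta/2$, contrary to our assumption.

Hence $\mathbb P(S_2)\le K_0/m$. Let $A^*=A\setminus S_2$. We have shown that
$$\mathbb P(\text{the test accepts and some pair lies in }S^c\setminus A^*)=o(1).\tag{7}$$

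**Step 4: the noise is of order $\sqrt L$.** For either orientation, let $F^*=F\,\mathbb 1(w,w'\in A^*)$. Define $Z,\Sigma,v,\Lambda$ from $F^*$ as in Lemma 9, with $Z$ computed on block 1.

Removing $S_2$ changes each $v_G$ by at most $K_0\|F_G\|_\infty\le CL/\Gamma$. Every coordinate of $v$ is therefore at most $2L^{-3}$ in absolute value. Since the dimension is $q\le CL^4$, we get $\sqrt q\sup|v|^2\le C$.

The bins of one level are disjoint, so $(\sum_Gx_Gh_G)^2\le4\sum_Gx_G^2e_G$ for sums over that level. By Lemma 8(c), the diagonal block $\Sigma_\ell$ of level $\ell$ has operator norm at most $C2^{-3\ell/4}$. Its order is $O(L2^\ell)$. Since $\Sigma$ is positive semidefinite,
$$\|\Sigma\|_{\mathrm F}\le\sum_\ell\|\Sigma_\ell\|_{\mathrm F}\le C\sqrt L\sum_\ell2^{-\ell/4}\le C\sqrt L.$$
We may thus take $\kappa=C\sqrt L$ in Lemma 9.

**Step 5: decomposition of the kernel.** Let $f$ be $f_+$ or $f_-$, with the orientation in which it is nonincreasing. For $z>0$, the set $I_z=\{f>z\}$ is an initial interval of lengths. Let $t_z$ be its number of pilot edges. Let $z_0=\sup\{z:t_z\ge\Gamma^2\}$, with $z_0=0$ if this set is empty. Then
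$$f=(f-z_0)_+ +\int_0^{z_0}\mathbb 1_{I_z}\,dz.$$

Descend through the nested partitions. This writes $I_z$ as a disjoint union of:

- some bins of level $0$;
- at most one bin of each level $1,\dots,\ell_*$;
- a remainder $J_z$, which is empty or is an initial part of one bin $G(z)$ of level $\ell_*$.

Let $a_G$ be the Lebesgue measure of the set of $z<z_0$ whose decomposition uses the whole bin $G$. Then
$$f=(f-z_0)_+ +\sum_Ga_G\mathbb 1_G+\int_0^{z_0}\mathbb 1_{J_z}\,dz.\tag{8}$$

If $z<z_0$ and $G$ meets $I_z$, then $u_G\le\Gamma^2+t_z\le2t_z$. Let $\varphi_j$ be the length of the initial interval $\{z<z_0:2t_z\ge2^j\}$. By Lemma 8(d),
$$\sum_j2^j\varphi_j^2\le4\int_0^\infty2z\,t_z\,dz=4\sum_{\text{pilot edges}}f(e)^2\le Cm^2\sigma^2.\tag{9}$$

For each $\ell$ and $j$, the sum of $a_G$ over the level-$\ell$ bins with $u_G=2^j$ is at most $\varphi_j$. Hence the vector $x$ with coordinates $x_G=2^{-\ell_G/8}\sqrt{u_G}\,a_G$ satisfies
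$$|x|^2\le\sum_\ell2^{-\ell/4}\sum_j2^j\varphi_j^2\le Cm^2\sigma^2.\tag{10}$$
This vector depends only on $k$ and the pilot.

**Step 6: the signal is of order $\rho^2$.** Consider the event that the test accepts and no pair lies in $S^c\setminus A^*$. Multiply (8) by $s_e$ and sum over the main list of block 1. The middle term gives $\langle x,Z\rangle$. We bound the other two terms, choosing the constants in Markov's inequality so that the total exceptional probability is at most $\beta/8$.

The function $(f-z_0)_+$ is supported on lengths with $u<2\Gamma^2$. By Lemma 8(c), the expected number of such edges between pairs of $A^*$ is at most $C\Gamma^2$. By (6), this term contributes at most $C(\ln L)^{3/2}m\sigma$.

The edges with length in $J_z$ form a segment. Let $M_z$ count the edges between pairs of $A^*$ with length in $G(z)$, and set $M_z=0$ if $J_z$ is empty. By (5), the last term of (8) contributes at most $CL\int_0^{z_0}\sqrt{M_z}\,dz$. By Lemma 8(c) and (9), the expectation of this bound is at most
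$$CL\,2^{-\ell_*/2}\sum_j2^{j/2}\varphi_j\le CL\cdot L^{-3/2}\cdot\sqrt L\,m\sigma=Cm\sigma.$$

Both contributions are negligible compared with $\rho m\sigma$. On the other hand, Step 2 and Lemma 7 give
$$\sum_{\text{main list}}s_e\big(f_+(e)-f_-(e)\big)\ge\rho m\sigma/32$$
with probability $1-o(1)$. By (7), for one of the two orientations we therefore have
$$\mathbb P\big(|\langle x,Z\rangle|\ge\rho m\sigma/128\big)\ge\beta/8.$$
It follows that $\Lambda|x|^2\ge\mathbb E\langle x,Z\rangle^2\ge c\rho^2m^2\sigma^2$. By (10), $\Lambda\ge c\rho^2$.

**Step 7: conclusion.** For that orientation, let $\varepsilon=\kappa/\Lambda\le C\sqrt L/\rho^2$. Let $U^*$ and $V^*$ be the statistics $U$ and $V$ computed from $F^*$.

By Lemma 9, $(U^*)^2>\kappa\Lambda$ except with probability $C\varepsilon^{1/8}$. Also $\mathbb EV^*=\|\Sigma\|_{\mathrm F}^2\le\kappa^2$, so $4V^*/\alpha\le\kappa\Lambda$ except with probability $4\varepsilon/\alpha$.

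When no pair lies in $S^c\setminus A^*$, we have $(U,V)=(U^*,V^*)$. By (7), the test accepts with probability at most
$$C\varepsilon^{1/8}+4\varepsilon/\alpha+o(1).$$
This is less than $\beta/2$ for large $C_2$, a contradiction. Adding the probability $\beta/2$ of a bad pilot completes the proof. ∎

### A.6 Proofs of Theorem 4 and Proposition 5

Let $\psi$ be a random function with $|\psi|\le1$ and $\int\psi\,dR=0$. Set $P=(1+\psi)R$ and $Q=(1-\psi)R$. Under the null $P=Q=R$, the averaged likelihood ratio has second moment $\mathbb E(1+\langle\psi,\psi'\rangle_R)^{2N}$, where $\psi'$ is an independent copy.

If a test of level $\alpha$ has power $1-\beta$ against all these pairs, the Cauchy–Schwarz inequality forces
$$\mathbb E\exp\big(2N\langle\psi,\psi'\rangle_R\big)\ge1+4(1-\alpha-\beta)^2.\tag{11}$$

**Construction.** For each scale $j=1,\dots,J$, take $2^j$ couples of disjoint intervals of length $\lambda_j=4^{J-j}$. Let $R$ be uniform on each of these intervals, with mass $1/(J2^{j+1})$. Two independent points fall in the same interval of scale $j$ with probability
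$$q_j=\frac1{J^22^{j+1}}.$$

Fix $\tau>0$ and a set $\mathcal A$ of $s$ active scales. For $j\in\mathcal A$, let $\psi$ equal $+\delta_j$ on one interval of each couple and $-\delta_j$ on the other, where $\delta_j^2=\tau/\sqrt{q_j}$. Set $\psi=0$ elsewhere.

First place the intervals at infinite distance from each other. Let $k_j$ be the Gaussian kernel of bandwidth $\lambda_j$. Then
$$\mu(k_j)\le\sum_iq_i\min(1,2\lambda_j/\lambda_i)\le4q_j,$$
and so $\mathbb E[k_ik_j]\le4q_{\max(i,j)}$. For $j\in\mathcal A$, we also have $\gamma(k_j)\ge4\delta_j^2q_j/e$.

The kernel $k=\sum_{j\in\mathcal A}k_j/\sqrt{q_j}$ therefore satisfies
$$\sigma(k)^2\le4\sum_{i,j\in\mathcal A}2^{-|i-j|/2}\le24s,\qquad\gamma(k)\ge\frac{4s\tau}e.$$
With $\tau=4/(n\sqrt s)$, we obtain $n(k)<n$. If $J\le\log_2n$ and $n$ is large, then every $\delta_j$ is at most one, as required.

**Proof of Theorem 4.** The inequality $n(k)<n$ is strict, and there are finitely many choices of $\psi$. It therefore persists when the intervals are placed on $\mathbb R$, far enough apart. The densities are bounded by one.

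Let $s=\lfloor\sqrt{\log_2n}\rfloor$ and $J=s^2$. Divide the scales into $s$ groups of size $s$, and activate one uniform scale in each group, independently. Choose the signs in the couples independently and uniformly.

A scale that is active for both $\psi$ and $\psi'$ contributes to $\langle\psi,\psi'\rangle_R$ a sum of $2^j$ independent signs, multiplied by $\delta_j^2/(J2^j)$. Using $\cosh x\le e^{x^2/2}$, we get
$$\mathbb E\,e^{2N\langle\psi,\psi'\rangle_R}\le\mathbb E\,e^{4N^2\tau^2|\mathcal A\cap\mathcal A'|}=\Big(1+\frac{e^{4N^2\tau^2}-1}s\Big)^s\le\exp\big(e^{4N^2\tau^2}-1\big).$$
By (11), $N\ge c/\tau\ge cn\ln^{1/4}n$. ∎

**Proof of Proposition 5.** Keep the infinite distances, and activate all $J=s=\lfloor\log_2n\rfloor$ scales. The first claim was shown in the construction.

Let $k=\phi(D/\lambda)$ and $b_j=q_j\min(1,\lambda/\lambda_j)$. On an interval of scale $j$, the mean of $k$ is at most $C(\phi)\min(1,\lambda/\lambda_j)$. The mean of $k^2$ there is at least $c(\phi)\min(1,\lambda/\lambda_j)$.

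Since $k$ vanishes with probability at least $1/2$, we have $\sigma(k)^2\ge\mathbb Ek^2/2$. Hence
$$\gamma(k)\le C(\phi)\,\tau\sum_j\sqrt{b_j},\qquad\sigma(k)\ge c(\phi)\max_j\sqrt{b_j}.$$
The sequence $b_j$ is the minimum of two geometric sequences, with ratios $1/2$ and $2$. Thus $\sum_j\sqrt{b_j}\le C\max_j\sqrt{b_j}$, and $n(k)\ge c(\phi)/\tau\ge c(\phi)\,n\ln^{1/2}n$. ∎

### A.7 Proof of Theorem 6

**Upper bound.** Use all $N$ pairs as one block, with $M\le2N^2$ edges, and let $L=\ln N$. The order of the edges under $D_\lambda$ is determined by the signs of at most $M^2$ linear forms in $(\lambda_i^{-2})_i\in\mathbb R^d$. Counting both orientations, there are at most $2(2M^2+1)^d\le e^{CdL}$ orders.

For each order, define
$$\Psi=\sup\Big\{\Big|\sum_bs_bf_b\Big|:\ f_1\ge\dots\ge f_M\ge0,\ \|f\|_2\le1\Big\}.$$
The test rejects when the maximum of $\Psi$ over all orders exceeds its wild bootstrap $(1-\alpha)$-quantile. It has level $\alpha$.

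Under the bootstrap, $\sum_bs_bf_b$ becomes $\epsilon^\top A_f\epsilon$. The matrix $A_f$ is symmetric, linear in $f$, has zero diagonal, and satisfies $\|A_f\|_{\mathrm F}^2\le2\|f\|_2^2$. Let $\Phi=\sup_f|A_f\epsilon|$. Talagrand's inequality for suprema of Rademacher chaoses (Talagrand, 1996; Boucheron et al., 2003, Theorem 17) gives
$$\mathbb P_\epsilon(\Psi\ge\mathbb E_\epsilon\Psi+x)\le\exp\Big(-\frac{cx^2}{\mathbb E_\epsilon\Phi^2+x}\Big).\tag{12}$$

We claim that $\mathbb E_\epsilon\Psi^2$ and $\mathbb E_\epsilon\Phi^2$ are at most $CL$. Let $\mathcal N(f)$ denote either of the seminorms $|\epsilon^\top A_f\epsilon|$ and $|A_f\epsilon|$. For an interval $I$ of ranks, fourth moments give $\mathbb E_\epsilon\mathcal N(\mathbb 1_I)^4\le C|I|^2$.

Every initial interval uses at most one dyadic interval of each length. Hence $\mathcal N_j=\max_{b<2^{j+1}}\mathcal N(\mathbb 1_{[1,b]})$ satisfies
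$$\|\mathcal N_j\|_4\le C\sum_{i\le j}\big(2^{j-i}4^i\big)^{1/4}\le C2^{j/2}.$$
Summation by parts gives $\mathcal N(f)\le\sum_jf_{2^j}\mathcal N_j$, and monotonicity gives $\sum_j2^jf_{2^j}^2\le2$. Thus $\sup_f\mathcal N(f)^2\le2\sum_j2^{-j}\mathcal N_j^2$, which proves the claim.

By (12) and a union bound over the orders, the bootstrap quantile is at most $CdL$.

Now let $k\in\mathcal K_d$ with $n(k)\le n$. By Markov's inequality, the positive and negative parts of $k-\mu(k)$ have norm at most $CN\sigma$ on the edges, with probability at least $1-\beta/2$. By Lemma 7 and (1), the observed maximum is then at least $cN/n$ with probability at least $1-\beta$, once $N/n$ is large.

The test thus has the required power when $N\ge Cdn\ln N$. For $n\ge d^2$, it suffices that $N\ge Cdn\ln n$.

**Lower bound.** We may take $n$ to be an integer. Split off $g=\lfloor d/2\rfloor$ coordinate planes. In each plane, place the $n$ boxes
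$$[\theta^i,2\theta^i]\times[\theta^{-i},2\theta^{-i}],\qquad i=1,\dots,n,$$
with all other coordinates equal to zero and $\theta>2$. Let $R$ be uniform on each box, with mass $1/(gn)$.

Choose one box uniformly in each plane, independently, and let $B$ be their union. Set $\psi=\mathbb 1_B-1/n$.

In a plane where box $i$ was chosen, use the bandwidths $(\theta^{i+1/2},\theta^{-i+1/2})$. Let $\theta\to\infty$. After rescaling by the bandwidths, the chosen boxes shrink to the origin, while every other box becomes infinitely long.

The kernel $e^{-D_\lambda}$ therefore converges to $\mathbb 1_B(x)\mathbb 1_B(y)$ in $L^2(R\otimes R)$. This limit has $\sigma\le1/n$ and $\gamma=4n^{-2}(1-1/n)^2$. For $n\ge3$ and $\theta$ large, we thus have $n(e^{-D_\lambda})\le n$ for every choice of $B$.

Finally, $\langle\psi,\psi'\rangle_R\le R(B\cap B')$, which is $1/(gn)$ times a binomial variable with parameters $g$ and $1/n$. Hence
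$$\mathbb E\,e^{2N\langle\psi,\psi'\rangle_R}\le\exp\Big(\frac gn\,e^{2N/(gn)}\Big).$$
By (11), $2N/(gn)\ge\ln(cn/g)$. For $n\ge\max(d^2,n_0)$, this gives $N\ge cdn\ln n$. ∎
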